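# Objectives Learnable in a Single Run

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning agent is asymptotically optimal if, along a single run without resets, its value approaches the best value that is still attainable. Whether such an agent exists depends on the objective, and the question has so far been studied one family of objectives at a time. This paper settles it for all bounded Borel objectives. An objective admits an asymptotically optimal agent in every countable class of environments if, and only if, it equals the upper long-run average of a reward signal, except on behaviours where it is larger and already locally maximal. Every other objective fails on a class of just two environments. We extend the characterisation to every regret tolerance. For objectives given by automata, we obtain a formula for the unavoidable regret and a finite-memory learner that attains it in all finite Markov decision processes.

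## 1 Introduction

General reinforcement learning (RL) studies agents that act in an unknown environment which need not be Markovian, ergodic, or resettable [8]. The agent knows only that the environment belongs to a countable class, such as the class of computable environments. An early mistake may be irreversible, so optimality from the first step is out of reach. The usual requirement is *asymptotic optimality*: the gap between the agent's value and the optimal value, both measured from the current history, should vanish.

The objectives of interest in a run that never ends are varied. They include upper and lower mean payoff, temporal specifications, weighted combinations of specifications, and mean payoff under logical constraints. Each is a bounded Borel function of the observed behaviour.

This paper determines which of these functions admit asymptotically optimal agents. The answer depends on whether an agent can explore forever without spoiling the payoff that it could have secured.

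### 1.1 Exploration under Long-Run Objectives

Two simple goals already suffice to make learning impossible.

**Example 1 (Door with an Alarm).** A robot sets off an alarm whenever it tries to open a certain door. Its payoff is $0$ if the alarm sounds infinitely often. Otherwise, the payoff is $1$ if it gets through the door and $1/2$ if it does not. In one environment the door is locked, and in another each attempt succeeds with probability $1/2$. To be optimal in the first environment, the robot must almost surely give up. It then gives up with positive probability in the second, although payoff $1$ remains available forever.

Small changes to the objective remove the conflict, for two different reasons.

**Example 2 (Two Repairs).** Suppose that the robot must recharge infinitely often, instead of eventually keeping quiet. It can then alternate between recharging and trying the door, so it never has to stop exploring. Alternatively, keep the alarm but drop the bonus for passing the door. A quiet robot then has the best possible payoff, so it has no reason to explore.

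We show that these are the only two reasons why an objective can be learnable, and that every unlearnable objective contains a version of Example 1. This has several consequences.

- **Specifications.** Every Borel specification is learnable, whatever its logical complexity.
- **Mean payoff.** Upper mean payoff is learnable without any recoverability assumption. For lower mean payoff, the unavoidable regret is exactly half of the payoff range.
- **Constraints.** Upper mean payoff under an $\omega$-regular constraint is learnable exactly when a deterministic Büchi automaton recognises the constraint.
- **Necessity of rewards.** An objective is learnable together with an independent reachability bonus exactly when it is an upper average of history-dependent rewards.

### 1.2 Contributions

For every Borel objective and every $\varepsilon\ge0$, we prove that limit regret at most $\varepsilon$ is achievable in all countable classes exactly when the objective has an *$\varepsilon$-faithful reward*. We show that this fails exactly when the objective contains a pattern that we call an *$\varepsilon$-dilemma* (Theorem 5). Our learner is deterministic, and our lower bounds hold against randomised learners. For objectives given by automata we make the criterion effective, and show that it also governs finite Markov decision processes (MDPs) with arbitrary real transition probabilities (Theorem 9).

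### 1.3 Related Work

The closest work is that of Ryabko and Hutter [18] on average reward in countable classes. They give learners for upper mean payoff in recoverable environments and for mean payoff in value-stable environments, together with counterexamples when their conditions are weakened. Our learner shares with theirs the scheme of cycling through hypotheses. We need no condition on the environments, and we treat all Borel objectives.

Asymptotic optimality under discounting is studied in [14, 16, 2]. There the value is renormalised at every step, so the objective changes with time. That criterion differs from ours, which every strategy meets for a fixed discounted sum. Learning with resets is studied in [1, 15, 19]. Single-run learning of mean payoff under $\omega$-regular constraints has been treated for finite MDPs with known support and a known bound on the transition probabilities [12], and for weakly communicating MDPs [9].

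Limsup payoffs go back to Dubins and Savage [4], whose *equalizing* strategies correspond to zero limit regret in one known environment. Replacing a near-optimal plan once it has ceased to be promising is a technique from stochastic games [17, 7]. Elekes et al. [6] characterise limsup functions by their level sets and by games, and the case $\varepsilon=0$, $S=\emptyset$ of Theorem 3 is essentially theirs. We know of no earlier characterisation of the objectives that are learnable in a single run.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. We write $x_{\le t}$ for the prefix of length $t$ of a word $x$, and $u\prec x$ if $u$ is a prefix of $x$. The cylinders $[u]=\{x\in\Sigma^\omega: u\prec x\}$ generate the topology of $\Sigma^\omega$. A set is $G_\delta$ if it is a countable intersection of open sets. A *Cantor set* is a nonempty closed subset of $\Sigma^\omega$ without isolated points.

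**Theorem 1 (Kechris, Louveau, and Woodin [11]; see [10, Theorem 21.22]).** *Let $B_0,B_1\subseteq\Sigma^\omega$ be disjoint, with $B_0$ Borel. Either some $G_\delta$ set contains $B_1$ and is disjoint from $B_0$, or there is a Cantor set $K\subseteq B_0\cup B_1$ such that $K\cap B_1$ is countable and dense in $K$.*

We also use three facts about a filtration $(\mathcal F_t)$, all found in [5, Chapter 4]. Bounded supermartingales converge almost surely. For bounded $\mathcal F_\infty$-measurable $Z$, we have $\mathbb E[Z\mid\mathcal F_t]\to Z$ almost surely (Lévy's law). For events $C_j\in\mathcal F_{j+1}$, infinitely many $C_j$ occur almost surely on $\{\sum_j\Pr(C_j\mid\mathcal F_j)=\infty\}$ (the conditional Borel–Cantelli lemma).

### 2.1 Environments and Strategies

**Definition 1 (Environment).** An *interface* is a tuple $(A,E,\ell)$, where

- $A$ is a finite set of actions,
- $E$ is a finite set of percepts, and
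- $\ell\colon E\to\Sigma$ is a labelling function.

A *history* is an element of $(A\times E)^*$. An *environment* $\mu$ assigns a distribution $\mu(\cdot\mid h,a)$ on $E$ to each history $h$ and action $a$. It is an *MDP* if this distribution depends only on $a$ and the last percept of $h$, if any. A *class* is a set of environments over a common interface.

A *run* is an element of $(A\times E)^\omega$, and $h_t$ denotes its history after $t$ steps. The *word* of a run or history is the sequence of labels of its percepts. We apply functions of words to runs and histories through their words.

A *strategy* $\sigma$ maps histories to distributions on $A$. It is *pure* if these are all point distributions. We write $\Pr^\sigma_\mu(\cdot\mid h)$ for the law of the run that starts with $h$ and continues according to $\sigma$ and $\mu$, omitting $h$ when it is empty.

Let $\mathcal M$ be a countable class with positive weights $w(\mu)$ that sum to one. Let $\mu(h)$ be the product of the probabilities that $\mu$ gives to the percepts of $h$, and put $\xi(h)=\sum_\mu w(\mu)\mu(h)$. For $\xi(h)>0$, the *mixture* environment and the *posterior* are
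$$\xi(e\mid h,a)=\frac{\xi(hae)}{\xi(h)},\qquad w(\mu\mid h)=\frac{w(\mu)\mu(h)}{\xi(h)}.$$
Both are arbitrary when $\xi(h)=0$. Comparing the probabilities of finite continuations gives, for $\xi(h)>0$ and every $\mu\in\mathcal M$,
$$\Pr\nolimits^\sigma_\xi(\cdot\mid h)=\sum_{\nu\in\mathcal M}w(\nu\mid h)\Pr\nolimits^\sigma_\nu(\cdot\mid h)\ \ge\ w(\mu\mid h)\Pr\nolimits^\sigma_\mu(\cdot\mid h).\tag{1}$$

### 2.2 Objectives and Limit Regret

An *objective* is a Borel function $f\colon\Sigma^\omega\to[0,1]$. The value of a strategy and the optimal value are
$$V^\sigma_\mu(h)=\mathbb E^\sigma_\mu[f\mid h],\qquad V^*_\mu(h)=\sup_\sigma V^\sigma_\mu(h).$$
Pure strategies suffice in the supremum. Indeed, drawing an action in advance for each history expresses any strategy as a mixture of pure ones.

For a run, put $V^\infty_\mu=\liminf_t V^*_\mu(h_t)$. Its *limit regret* is $\mathrm{Reg}_\mu=V^\infty_\mu-f$.

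**Lemma 1.** *Almost surely under $\Pr^\sigma_\mu$, we have $V^*_\mu(h_t)\to V^\infty_\mu$ and $V^*_\mu(h_t)-V^\sigma_\mu(h_t)\to\mathrm{Reg}_\mu$.*

*Proof.* Playing $a$ and then continuing near-optimally shows that $V^*_\mu(h)\ge\sum_e\mu(e\mid h,a)V^*_\mu(hae)$. Thus $V^*_\mu(h_t)$ is a bounded supermartingale. Moreover, $V^\sigma_\mu(h_t)\to f$ by Lévy's law. ∎

**Definition 2 (Learnability).** Let $\varepsilon\ge0$. An objective is

- *$\varepsilon$-learnable on $\mathcal M$* if some strategy $\sigma$ satisfies $\Pr^\sigma_\mu(\mathrm{Reg}_\mu\le\varepsilon)=1$ for all $\mu\in\mathcal M$,
- *$\varepsilon$-learnable* if it is $\varepsilon$-learnable on every countable class over every interface, and
- *learnable* if it is $0$-learnable.

By Lemma 1, zero limit regret is asymptotic optimality, and its almost-sure, in-mean, and Cesàro versions coincide. If $V^*_\mu$ is constant on reachable histories, so that $\mu$ has no traps, it means that the strategy is optimal from the start.

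## 3 Faithful Rewards and Dilemmas

We fix an objective $f$ and a tolerance $\varepsilon\ge0$. For $u\in\Sigma^*$, let $c(u)=\sup_{y\in[u]}f(y)$. The *ceiling* of an infinite word $x$ is $\hat f(x)=\lim_t c(x_{\le t})$. We call $x$ *saturated* if $f(x)\ge\hat f(x)-\varepsilon$, and write $S_\varepsilon$ for the Borel set of saturated words. Since $V^*_\mu(h)\le c(h)$, we have in every environment
$$\mathrm{Reg}_\mu\le\varepsilon\quad\text{on every run whose word is saturated.}\tag{2}$$

**Definition 3 (Faithful Reward).** A *reward* is a function $r\colon\Sigma^*\to[0,1]$, and we put $\bar r(x)=\limsup_t r(x_{\le t})$. The reward is *$\varepsilon$-faithful* if

- (F1) $\bar r(x)\le f(x)+\varepsilon$ for all $x$, and
- (F2) $\bar r(x)\ge f(x)$ for all $x\notin S_\varepsilon$.

Upper long-run averages would give the same notion.

**Lemma 2.** *A function has the form $\bar r$ if, and only if, it has the form $x\mapsto\limsup_t\frac1t\sum_{i=1}^t r'(x_{\le i})$ for a reward $r'$.*

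*Proof.* The running average of $r'$ is itself a reward. Conversely, given $r$, let $r'(u)=\max\{r(u_{\le i}):\sqrt{|u|}\le i\le|u|\}$. Then $r'$ has the same limsup as $r$, so its upper average is at most $\bar r$. Also $r'(x_{\le t})\ge r(x_{\le i})$ for $i\le t\le i^2$, so the average at time $i^2$ is at least $(1-1/i)\,r(x_{\le i})$. ∎

The next definition abstracts Example 1. The set $D$ consists of the behaviours that eventually stop exploring.

**Definition 4 (Dilemma).** An *$\varepsilon$-split* is a tuple $(K,D,\alpha,\beta)$, where

- $K$ is a Cantor set and $D\subseteq K$ is countable and dense in $K$,
- $\alpha$ and $\beta$ are reals with $\beta-\alpha>\varepsilon$, and
- $f\ge\beta$ on $D$ and $f\le\alpha$ on $K\setminus D$.

It is an *$\varepsilon$-dilemma* if, in addition, $D\cap S_\varepsilon=\emptyset$.

### 3.1 Dilemmas: Impossibility of Learning

**Theorem 2 (Impossibility).** *Suppose that $f$ has an $\varepsilon$-dilemma.*

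1. *There is a class of two environments on which $f$ is not $\varepsilon$-learnable.*
2. *There is a countable class of deterministic environments on which every strategy $\sigma$ has $\inf_\mu\Pr^\sigma_\mu(\mathrm{Reg}_\mu\le\varepsilon)\le1/2$.*

*Proof.* Let $(K,D,\alpha,\beta)$ be the dilemma, and list $D=\{d_1,d_2,\dots\}$ without repetition. For each $u\in\Sigma^*$, fix $y(u)\in[u]$ with $f(y(u))\ge c(u)-1/(|u|+1)$. The actions are *stay* and *try*. A percept consists of a letter, which is its label, and a success flag.

For a sequence $p=(p_t)_{t\ge0}$ of probabilities, we define an environment $\nu_p$. It keeps a *target* word, initially $d_1$, and it is either *ready* or *busy*, initially ready. In each step it processes the action and then emits the next letter of the target. Playing *try* when it is ready is an *attempt*, and all other moves have no effect.

Suppose that the $j$-th attempt is made when the word emitted so far is $u$, with $|u|=t$.

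- With probability $p_t$, the attempt succeeds. The target becomes $y(u)$, the flag is raised, and the environment is busy forever.
- Otherwise, the target becomes the first $d_i$ with $i\ne j$ and $u\prec d_i$. The environment is then busy for as long as the emitted word is a prefix of $d_j$.

Such a $d_i$ exists: $K\cap[u]$ contains the previous target and $K$ has no isolated points, so $(K\cap[u])\setminus\{d_j\}$ is nonempty and open in $K$. The busy period after a failure is finite because $d_i\ne d_j$. The internal state is determined by the history, so $\nu_p$ is an environment. We define it arbitrarily on impossible histories.

Let $\nu_0$ be the environment with $p\equiv0$, and let $N$ be the set of its runs with finitely many attempts. We make three observations.

(a) *In $\nu_0$, every run outside $N$ has limit regret greater than $\varepsilon$.* Its word lies in $K$, since $K$ is closed. The word differs from every $d_j$, since the busy period after the $j$-th attempt has ended. Its payoff is therefore at most $\alpha$. Staying forever yields the current target, so $V^*_{\nu_0}(h_t)\ge\beta$ for all $t$.

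(b) *If $p_t\to1$, then in $\nu_p$ every run in $N$ has limit regret greater than $\varepsilon$.* Its word is some $x\in D$, and the environment is ready at all large times $t$. An attempt at such a time shows that
$$V^*_{\nu_p}(h_t)\ge p_t\Big(c(x_{\le t})-\frac1{t+1}\Big).$$
The right-hand side tends to $\hat f(x)$, which exceeds $f(x)+\varepsilon$.

(c) *The set $N$ is countable*, because its runs eventually play only *stay*. For every $\rho\in N$ and every strategy $\sigma$,
$$\Pr\nolimits^\sigma_{\nu_p}(\{\rho\})=\Pr\nolimits^\sigma_{\nu_0}(\{\rho\})\prod_t(1-p_t),$$
where $t$ ranges over the finitely many attempt times of $\rho$.

For the first claim, take $\nu_0$ and $\nu_p$ with $p_t=t/(t+1)$. If $\sigma$ has limit regret at most $\varepsilon$ almost surely in $\nu_0$, then $\Pr^\sigma_{\nu_0}(N)=1$ by (a). Hence $\Pr^\sigma_{\nu_p}(N)>0$ by (c), and $\sigma$ fails in $\nu_p$ by (b).

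For the second claim, take $\nu_0$ and the environments $\nu_{p^n}$ for $n\ge1$, where $p^n_t$ is $0$ for $t<n$ and $1$ otherwise. Let $\eta=\Pr^\sigma_{\nu_0}(N)$. By (a), the probability of limit regret at most $\varepsilon$ in $\nu_0$ is at most $\eta$. By (c), $\Pr^\sigma_{\nu_{p^n}}(N)\to\eta$. By (b), the infimum of the corresponding probabilities in the $\nu_{p^n}$ is thus at most $1-\eta$. ∎

### 3.2 No Dilemma: Reward Translation

We now construct a reward from the absence of dilemmas. For later use, we allow an arbitrary set of exempt words in place of $S_\varepsilon$.

**Theorem 3 (Reward Translation).** *Let $S\subseteq\Sigma^\omega$, and suppose that $f$ has no $\varepsilon$-split with $D\cap S=\emptyset$. Then there is a reward $r$ with $\bar r\le f+\varepsilon$ everywhere and $\bar r\ge f$ outside $S$.*

*Proof.* We first separate the level sets of $f$. For $\beta\in(0,1]$, let $B_\beta=\{f\ge\beta\}\setminus S$. For rational $\alpha<\beta-\varepsilon$, apply Theorem 1 to $\{f\le\alpha\}$ and $B_\beta$. Its second alternative would give an $\varepsilon$-split with $D=K\cap B_\beta$ disjoint from $S$. So some $G_\delta$ set contains $B_\beta$ and avoids $\{f\le\alpha\}$. Intersecting over all such $\alpha$, we obtain open sets $U_{\beta,1}\supseteq U_{\beta,2}\supseteq\cdots$ with
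$$B_\beta\ \subseteq\ \bigcap_n U_{\beta,n}\ \subseteq\ \{f\ge\beta-\varepsilon\}.\tag{3}$$
Put $U_{0,n}=\Sigma^\omega$.

Next we define approximations of $f$. Let $I_n=\{j2^{-n}:0\le j\le2^n\}$ and, for $u\in\Sigma^*$, let
$$g_n(u)=\max\{\beta\in I_n:\ [u]\subseteq U_{\beta',n}\text{ for all }\beta'\in I_n\text{ with }\beta'\le\beta\}.$$
Along an infinite word $x$, the sequence $g_n(x_{\le t})$ is nondecreasing in $t$ and takes finitely many values. As the sets $U_{\beta',n}$ are open, its final value is
$$g_n(x)=\max\{\beta\in I_n:\ x\in U_{\beta',n}\text{ for all }\beta'\in I_n\text{ with }\beta'\le\beta\}.$$

If $x\notin S$, then $x\in B_{\beta'}$ whenever $0<\beta'\le f(x)$, and so $g_n(x)\ge f(x)-2^{-n}$. For arbitrary $x$, consider a dyadic $\beta$ with $f(x)+\varepsilon<\beta\le1$. By (3), for all large $n$ we have $\beta\in I_n$ and $x\notin U_{\beta,n}$, whence $g_n(x)<\beta$. Thus $\limsup_n g_n$ is at most $f+\varepsilon$ everywhere and at least $f$ outside $S$.

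It remains to turn this limsup over $n$ into a limsup over time. Say that $n\ge1$ *fires* at $u$ if $n=|u|$, or if $n<|u|$ and $g_n(u)>g_n(u_{\le|u|-1})$. For nonempty $u$, let
$$r(u)=\max\{g_n(u): n\text{ fires at }u\},$$
and give the empty word reward $0$.

Along $x$, each $n$ fires finitely often. Its last firing occurs at a time $t\ge n$ with $g_n(x_{\le t})=g_n(x)$, which gives $\bar r(x)\ge\limsup_n g_n(x)$. For every $m$, only indices $n>m$ fire from some time on, which gives $\bar r(x)\le\sup_{n>m}g_n(x)$. Hence $\bar r=\limsup_n g_n$. ∎

### 3.3 Faithful Rewards: Learning in Phases

The learner tries a near-optimal plan for each hypothesis in turn. It abandons a plan only when it is confident that the plan's eventual payoff would barely exceed a reward already collected in the current phase. This test uses the mixture, so that a wrong hypothesis cannot detain the learner on an unsaturated run.

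**Definition 5 (Phased Learner).** Let $r$ be a reward, and let $\mu_1,\mu_2,\dots$ list every member of a countable class $\mathcal M$ infinitely often. The pure strategy $\pi$ plays in phases $k=1,2,\dots$. Suppose that phase $k$ starts at a history $h$ of length $s$. If $w(\mu_k\mid h)=0$, the phase consists of one arbitrary fixed action. Otherwise, $\pi$ proceeds as follows.

- It selects a pure strategy $\sigma=\sigma_{k,h}$ with $V^\sigma_{\mu_k}(h)\ge V^*_{\mu_k}(h)-1/k$.
- It follows $\sigma$ and keeps the record $M_t=\max_{s<i\le t}r(h_i)$.
- It ends the phase at the first time $t>s$ with
$$\Pr\nolimits^\sigma_\xi\big(f>M_t+1/k\ \big|\ h_t\big)\ \le\ \frac{w(\mu_k\mid h)}{k}.\tag{4}$$

The probability in (4) refers to following $\sigma$ forever, and the posterior is taken at the start of the phase. We write $\tau$ for the end time, with $\tau=\infty$ if the phase never ends.

**Theorem 4 (Learning).** *If $r$ is $\varepsilon$-faithful, then $\Pr^\pi_\mu(\mathrm{Reg}_\mu\le\varepsilon)=1$ for all $\mu\in\mathcal M$.*

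*Proof.* Fix $\mu\in\mathcal M$. Consider a phase $k$ that starts at a history $h$ with $\Pr^\pi_\mu(h)>0$ and $w(\mu_k\mid h)>0$, and let $\sigma$ be its plan. Note that $w(\mu\mid h)>0$ as well. We first establish two properties of this phase.

(a) *Almost surely under $\Pr^\pi_\mu(\cdot\mid h)$, if the phase never ends, then the word is saturated.*

Let $W_n=\{f>M_n+1/k\}$ for $n>s$. These events decrease with $n$. By Lévy's law, almost surely under $\Pr^\sigma_\xi(\cdot\mid h)$, we have $\Pr^\sigma_\xi(W_n\mid h_t)\to\mathbf 1_{W_n}$ for all $n$.

Take such a run whose word is not saturated. By (F2), $f\le\bar r\le\sup_nM_n$, so the run lies outside some $W_n$. For $t\ge n$, the left-hand side of (4) is at most $\Pr^\sigma_\xi(W_n\mid h_t)$, which tends to $0$. The right-hand side is a positive constant, so $\tau<\infty$.

The event that $\tau=\infty$ and the word is unsaturated is therefore null under $\Pr^\sigma_\xi(\cdot\mid h)$. By (1), it is null under $\Pr^\sigma_\mu(\cdot\mid h)$. As $\pi$ agrees with $\sigma$ until $\tau$, it is null under $\Pr^\pi_\mu(\cdot\mid h)$.

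(b) *If $\mu_k=\mu$, then for every $\theta\ge0$,*
$$\Pr\nolimits^\pi_\mu(\tau=\infty\text{ or }M_\tau>\theta\mid h)\ \ge\ V^*_\mu(h)-\theta-3/k.$$

Averaging (4) over the histories at which the phase ends gives
$$\Pr\nolimits^\sigma_\xi(\tau<\infty,\ f>M_\tau+1/k\mid h)\le w(\mu\mid h)/k.$$
By (1), the same event has probability at most $1/k$ under $\Pr^\sigma_\mu(\cdot\mid h)$. Since $f\le1$,
$$\begin{aligned}V^*_\mu(h)-1/k\ \le\ \mathbb E^\sigma_\mu[f\mid h]\ &\le\ \theta+1/k+\Pr\nolimits^\sigma_\mu(f>\theta+1/k\mid h)\\ &\le\ \theta+2/k+\Pr\nolimits^\sigma_\mu(\tau=\infty\text{ or }M_\tau>\theta\mid h).\end{aligned}$$
The last event depends only on the run up to $\tau$, so it has the same probability under $\pi$. This proves (b).

There are countably many pairs $(k,h)$. By (a) and (2), almost every run with an infinite phase thus has limit regret at most $\varepsilon$.

For the remaining runs, fix a rational $\theta\ge0$. Let $k_1<k_2<\cdots$ be the indices with $\mu_{k_j}=\mu$. Let $T_j$ be the start time of phase $k_j$, with $T_j=\infty$ if it never starts. Let $C_j$ be the event that this phase starts and either never ends or collects a reward above $\theta$. With respect to the filtration generated by the histories, each $T_j$ is a stopping time and $C_j\in\mathcal F_{T_{j+1}}$. On $\{T_j<\infty\}$, (b) gives
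$$\Pr\nolimits^\pi_\mu(C_j\mid\mathcal F_{T_j})\ \ge\ V^*_\mu(h_{T_j})-\theta-3/k_j.$$

If all phases end and $V^\infty_\mu>\theta$, these conditional probabilities have an infinite sum. By the conditional Borel–Cantelli lemma, infinitely many phases then almost surely collect a reward above $\theta$, so that $\bar r\ge\theta$. Taking all rational $\theta\ge0$ yields $\bar r\ge V^\infty_\mu$ on almost every run on which all phases end. By (F1), these runs satisfy $f\ge\bar r-\varepsilon\ge V^\infty_\mu-\varepsilon$. ∎

We can now assemble the main result.

**Theorem 5 (Characterisation).** *For every Borel objective $f\colon\Sigma^\omega\to[0,1]$ and every $\varepsilon\ge0$, the following are equivalent.*

1. *$f$ is $\varepsilon$-learnable.*
2. *$f$ is $\varepsilon$-learnable on every class of two environments.*
3. *$f$ is $\varepsilon$-learnable on every countable class of deterministic environments.*
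4. *$f$ has no $\varepsilon$-dilemma.*
5. *$f$ has an $\varepsilon$-faithful reward.*

*When these conditions hold, pure strategies suffice.*

*Proof.* Statement 1 implies statements 2 and 3, and each of these implies statement 4 by Theorem 2. Theorem 3 with $S=S_\varepsilon$ shows that 4 implies 5. Theorem 4 shows that 5 implies 1, with a pure strategy. ∎

## 4 Case Studies

The constant reward $1/2$ is $1/2$-faithful for every objective, because every word with $f>1/2$ is saturated for $\varepsilon=1/2$. Every objective is therefore $1/2$-learnable. Table 1 gives the least tolerance for the objectives treated in this section.

| Objective | Least $\varepsilon$ |
|---|---|
| Borel specification | $0$ |
| Upper mean payoff | $0$ |
| Lower mean payoff | $1/2$ |
| Upper mean payoff under a $G_\delta$ constraint | $0$ |
| Upper mean payoff under any other Borel constraint | $1/2$ |
| Automaton objective | $\kappa$, defined in (5) |

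*Table 1. The least $\varepsilon$ for which each objective is $\varepsilon$-learnable.*

**Specifications.** For a specification, the learner need not rely on falling into traps. It can also be almost Bayes-optimal from the start.

**Corollary 6.** *Let $f=\mathbf 1_L$ for a Borel set $L$, let $\mathcal M$ be a countable class with mixture $\xi$, and let $\delta>0$. There is a pure strategy $\pi$ such that, in every $\mu\in\mathcal M$, almost surely the word lies in $L$ or $V^*_\mu(h_t)\to0$. Moreover, $\Pr^\pi_\xi(L)\ge\sup_\sigma\Pr^\sigma_\xi(L)-2\delta$.*

*Proof.* The zero reward is $0$-faithful, since every word in $L$ is saturated. Precede the phased learner by one extra phase, which follows a pure $\delta$-optimal strategy $\sigma$ for $\xi$ until $\Pr^\sigma_\xi(L\mid h_t)\le\delta$. If this phase never ends, the word lies in $L$ almost surely, by Lévy's law and (1). Otherwise, the proof of Theorem 4 applies unchanged. Under $\Pr^\sigma_\xi$, the event that the extra phase ends and $L$ holds has probability at most $\delta$, which gives the last claim. ∎

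**Side goals.** Example 1 shows that learnable goals may conflict when combined. The next result identifies the objectives that tolerate a side goal.

**Corollary 7.** *For an objective $f$, define $f^+$ over $\Sigma\times\{0,1\}$ by $f^+(x,y)=\frac12\big(f(x)+\mathbf 1[y\ne0^\omega]\big)$. Then $f^+$ is learnable if, and only if, $f$ is the upper long-run average of a reward.*

*Proof.* By Lemma 2, we may use limsups in place of averages. If $f=\bar r$, then $f^+$ is the limsup of $\frac12\big(r(x_{\le t})+\mathbf 1[y_{\le t}\ne0^t]\big)$, which is a $0$-faithful reward.

Conversely, a $0$-split $(K,D,\alpha,\beta)$ of $f$ yields the $0$-split $(K\times\{0^\omega\},D\times\{0^\omega\},\alpha/2,\beta/2)$ of $f^+$. This is a dilemma, because the ceiling at $(x,0^\omega)$ is at least $f^+(x,0^\omega)+1/2$. So if $f^+$ is learnable, then $f$ has no $0$-split, and Theorem 3 with $S=\emptyset$ gives $f=\bar r$. ∎

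**Mean payoff.** For $y\in\{0,1\}^\omega$, let $\overline{\mathrm{mp}}(y)$ and $\underline{\mathrm{mp}}(y)$ be the limsup and the liminf of its running averages. For a Borel constraint $L\subseteq\Sigma^\omega$, let
$$f_L(x,y)=\mathbf 1_L(x)\cdot\frac{1+\overline{\mathrm{mp}}(y)}2.$$

**Corollary 8.** *The objective $\overline{\mathrm{mp}}$ is learnable, and so is $f_L$ when $L$ is $G_\delta$. For $\varepsilon<1/2$, the objective $\underline{\mathrm{mp}}$ is not $\varepsilon$-learnable, and neither is $f_L$ when $L$ is not $G_\delta$.*

*Proof.* The running average is a $0$-faithful reward for $\overline{\mathrm{mp}}$.

For every reward, the set $\{\bar r\ge\beta\}=\bigcap_n\bigcup_{t\ge n}\{x:r(x_{\le t})>\beta-1/n\}$ is $G_\delta$. If $L$ is $G_\delta$, then so is $\{f_L\ge\beta\}=L\times\{\overline{\mathrm{mp}}\ge2\beta-1\}$ for $\beta>0$, and the case $\beta\le0$ is trivial. In a $0$-split, $D=K\cap\{f_L\ge\beta\}$ would be a countable dense $G_\delta$ subset of a Cantor set. This contradicts Baire's theorem, so $f_L$ is learnable.

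Now let $\varepsilon<1/2$. For $\underline{\mathrm{mp}}$, let $K$ consist of the concatenations whose $n$-th block is $(01)^{n!}$ or $(00)^{n!}$. Let $D$ consist of those with finitely many blocks of the second kind. The objective is $1/2$ on $D$ and $0$ on $K\setminus D$, and the ceiling is $1$ everywhere. This is an $\varepsilon$-dilemma.

If $L$ is not $G_\delta$, Theorem 1 gives a Cantor set $K$ in which $K\cap L$ is countable and dense. On $K\times\{0^\omega\}$, the objective $f_L$ is $1/2$ for $x\in L$, with ceiling $1$, and it is $0$ otherwise. This is again an $\varepsilon$-dilemma. ∎

By Landweber's theorem [13], an $\omega$-regular language is $G_\delta$ exactly when a deterministic Büchi automaton recognises it. This gives the criterion for constraints stated in the introduction.

**Automata.** Consider a complete deterministic finite automaton over $\Sigma$. A *loop* is the set of transitions of a nonempty closed walk that is reachable from the initial state. An *automaton objective* gives each loop $X$ a value $\mathrm{val}(X)\in[0,1]$ and sets $f(x)=\mathrm{val}(\mathrm{Inf}(x))$, where $\mathrm{Inf}(x)$ is the loop of transitions taken infinitely often on $x$. This covers every payoff determined by the truth values of finitely many $\omega$-regular specifications.

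Let $\mathrm{top}(X)$ be the largest value of a loop reachable from $X$, so that $\hat f(x)=\mathrm{top}(\mathrm{Inf}(x))$. Define
$$\kappa=\max_{\text{loops }X\subseteq Y}\ \min\big\{\mathrm{val}(X)-\mathrm{val}(Y),\ \mathrm{top}(X)-\mathrm{val}(X)\big\}.\tag{5}$$

**Theorem 9 (Automaton Objectives).** *Let $f$ be an automaton objective.*

1. *If $\varepsilon<\kappa$, there is a class of two finite MDPs on which $f$ is not $\varepsilon$-learnable.*
2. *If $\varepsilon\ge\kappa$, then $f$ is $\varepsilon$-learnable, and a finite-state machine computes an $\varepsilon$-faithful reward.*
3. *If $\varepsilon\ge\kappa$, then for every interface one randomised finite-memory strategy has limit regret at most $\varepsilon$ almost surely in all MDPs over that interface.*

*Proof.* For the first claim, let $X\subseteq Y$ attain the maximum in (5), and let $q$ be a state on $X$. Choose a nonempty word $u$ that leads to $q$. Choose words $v_X$ and $v_Y$ that label closed walks at $q$ with transition sets $X$ and $Y$. Finally, choose an ultimately periodic word $z$ that, read from $q$, has value $\mathrm{top}(X)$.

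Both MDPs emit $u$ and then repeatedly offer *stay* and *try*. Staying emits $v_X$. In the first MDP, trying emits $v_Y$. In the second, trying emits $v_Y$ or all of $z$, each with probability $1/2$. Both need only finitely many states.

In the first MDP, infinitely many tries give limit regret at least $\mathrm{val}(X)-\mathrm{val}(Y)\ge\kappa$. A successful strategy therefore gives positive probability to one of the countably many runs that choose $v_Y$ only finitely often, where we disregard actions that have no effect. That run also has positive probability in the second MDP. There, trying until success yields $\mathrm{top}(X)$, so its limit regret is at least $\mathrm{top}(X)-\mathrm{val}(X)\ge\kappa$.

Now let $\varepsilon\ge\kappa$. Call a loop $X$ *saturated* if $\mathrm{val}(X)\ge\mathrm{top}(X)-\varepsilon$. By (5),
$$\mathrm{val}(X)\le\mathrm{val}(Y)+\varepsilon\quad\text{for all loops }X\subseteq Y\text{ with }X\text{ unsaturated.}\tag{6}$$

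For the second claim, run one monitor for each unsaturated loop $X$. It collects the transitions taken since its last reset, and resets on any transition outside $X$. When it has collected all of $X$, it fires and resets. The reward is the largest value of a loop whose monitor fires, or $0$ if none does. If the monitor of $X$ fires infinitely often on $x$, then $X\subseteq\mathrm{Inf}(x)$, so (6) gives (F1). If $\mathrm{Inf}(x)$ is unsaturated, its monitor fires infinitely often, which gives (F2).

For the third claim, the learner records the transitions that it has observed in the product of the MDP with the automaton. A *component* is a nonempty strongly connected set $C$ of recorded transitions that contains every recorded transition with the same source and action as one of its members. It is *saturated* if its projection to the automaton is a saturated loop.

The learner plays uniformly at random until its current state lies in a saturated component. It then commits to one such component $C$, and chooses uniformly among the actions that $C$ uses at the current state. It drops the commitment when it observes a new transition. The record is eventually constant, which leaves two cases.

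- *The learner is eventually committed to one component $C$ forever.* Almost surely, it takes exactly the transitions of $C$ infinitely often. The word is saturated, and (2) applies.
- *The learner is eventually uncommitted forever.* Almost surely, the transitions taken infinitely often form a strongly connected set $B$ that contains all possible transitions out of its states. Let $Y$ be the projection of $B$, so that the payoff is $\mathrm{val}(Y)$. Under any strategy from a state of $B$, the transitions taken infinitely often almost surely form an end component [3], that is, a component $C\subseteq B$. No such $C$ is saturated, since the learner would otherwise have committed. By (6), the optimal value in $B$ is at most $\mathrm{val}(Y)+\varepsilon$. ∎

## 5 Conclusion

A bounded Borel objective is learnable in a single run exactly when a reward never overstates it and matches it on every behaviour that could still be improved. If no such reward exists, two environments suffice to make an agent choose between exploring forever and giving up too early. The same equivalence holds at every regret tolerance, and for automaton objectives it reduces to a comparison of nested loops. Our guarantees are asymptotic. The general learner uses conditional probabilities of Borel events and need not be computable, whereas the learner for automaton objectives in finite MDPs needs only finite memory.

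## References

[1] R. Alur, S. Bansal, O. Bastani, and K. Jothimurugan. A framework for transforming specifications in reinforcement learning. In *Principles of Systems Design*, 2022.

[2] M. K. Cohen, E. Catt, and M. Hutter. A strongly asymptotically optimal agent in general environments. In *IJCAI*, 2019.

[3] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[4] L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

[5] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[6] M. Elekes, J. Flesch, V. Kiss, D. Nagy, M. Poór, and A. Predtetchinski. Games characterizing limsup functions and Baire class 1 functions. *Journal of Symbolic Logic* 87, 2022.

[7] J. Flesch, P. J.-J. Herings, J. Maes, and A. Predtetchinski. Subgame maxmin strategies in zero-sum stochastic games with tolerance levels. *Dynamic Games and Applications* 11, 2021.

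[8] M. Hutter. Self-optimizing and Pareto-optimal policies in general environments based on Bayes-mixtures. In *COLT*, 2002.

[9] M. Kazemi, M. Perez, F. Somenzi, S. Soudjani, A. Trivedi, and A. Velasquez. Average reward reinforcement learning for omega-regular and mean-payoff objectives. *Journal of Artificial Intelligence Research* 85, 2026.

[10] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[11] A. S. Kechris, A. Louveau, and W. H. Woodin. The structure of σ-ideals of compact sets. *Transactions of the American Mathematical Society* 301, 1987.

[12] J. Křetínský, G. A. Pérez, and J.-F. Raskin. Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. In *CONCUR*, 2018.

[13] L. H. Landweber. Decision problems for ω-automata. *Mathematical Systems Theory* 3, 1969.

[14] T. Lattimore and M. Hutter. Asymptotically optimal agents. In *ALT*, 2011.

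[15] X.-B. Le, D. Wagner, L. Witzman, A. Rabinovich, and L. Ong. Reinforcement learning with LTL and ω-regular objectives via optimality-preserving translation to average rewards. In *NeurIPS*, 2024.

[16] J. Leike, T. Lattimore, L. Orseau, and M. Hutter. Thompson sampling is asymptotically optimal in general environments. In *UAI*, 2016.

[17] A. Mashiah-Yaakovi. Correlated equilibria in stochastic games with Borel measurable payoffs. *Dynamic Games and Applications* 5, 2015.

[18] D. Ryabko and M. Hutter. On the possibility of learning in reactive environments with arbitrary dependence. *Theoretical Computer Science* 405, 2008.

[19] C. Yang, M. L. Littman, and M. Carbin. Computably continuous reinforcement-learning objectives are PAC-learnable. In *AAAI*, 2023.
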